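# Autonomous Vehicle-Target Assignment: The Complexity of Reaching Agreement

Claude

*Autonomous unpublished manuscript*

*We ask whether vehicles whose utilities are aligned with a global utility can agree on a target assignment in polynomial time. The setting is the weapon-target assignment model with vehicle-dependent kill probabilities and rational data written in binary. We show that, for every aligned utility design, finding a pure Nash equilibrium is PLS-complete, even if each vehicle has at most two targets in range and each target is in range of at most four vehicles. For the wonderful life utility, it is already PLS-complete to find an assignment at which no vehicle can raise its utility by more than 0.1%. Hence no efficiently simulable negotiation mechanism reaches such an assignment in polynomial time on all of these instances, unless every problem in PLS has a randomized polynomial-time algorithm. The results are worst-case statements, and the instances contain numbers of exponentially different sizes.*

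## 1 Introduction

Arslan, Marden, and Shamma [1] proposed to solve vehicle-target assignment problems by negotiation. Each vehicle receives a utility that is *localized* to its range and *aligned* with the global utility, and a learning algorithm steers the vehicles to a pure Nash equilibrium. Their benchmark is the weapon-target assignment problem, whose optimization is NP-hard [2]. Part of the appeal of their approach is that agreement seems much easier than optimality. They prove that negotiations converge, and they observe fast convergence in simulations. Recent distributed algorithms for this model aim at the same kind of assignment, one that no single reassignment improves [3].

This paper asks whether agreement in the benchmark model is in fact easy. The relevant complexity class is PLS, the class of polynomial local search problems [4].

Existing results do not settle the question. Pure equilibria of congestion games are PLS-complete to find [5], even approximately [6], but those constructions let a player use many resources at once. When each player uses a single resource, as a vehicle does, the classical results are positive. They cover unweighted players [7], and hence identical vehicles, as well as weighted players on identical links with range restrictions [8]. The closest negative results concern richer objectives. Locally optimal allocations are PLS-complete to find for general submodular valuations [9], and so are equilibria of marginal contribution payments for a general submodular value function [10]. Both reductions encode a whole weighted graph in one set function. There are also hardness results with bounded interaction, which use freely chosen constraint tables [11] or edge weights [12]. A target offers much less freedom. It has one value, and each engaging vehicle multiplies that value by one survival factor.

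We show that this is nevertheless enough for PLS-completeness, with two targets per vehicle and four vehicles per target. For the wonderful life utility [13], the hardness persists when vehicles ignore gains of up to 0.1% of their own utility. To our knowledge, no PLS-hardness result was previously known for this model, even for exact equilibria and unrestricted ranges.

Two ingredients of the proof are adapted from earlier work. Our junctions are versions of the vertices of the constraint logic of Hearn and Demaine [14]. The idea of keeping several copies of a circuit, and reloading those not in use, goes back to Refs. [15,16]. The main new ingredient is the *conveyor*. This chain of targets lets weak signals choose which of two junctions receives a spare vehicle, even against an exponentially large ratio of incentives.

Section 2 formulates the problem. Section 3 designs the gadgets, and Sec. 4 proves the main theorem. Section 5 draws consequences for utility design and negotiation, and Sec. 6 concludes.

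## 2 Formulation of the Agreement Problem

Vehicle $\mathcal V_i$ selects either a target $a_i$ in its range or the null target. Target $\mathcal T_j$ has value $V_j>0$. Vehicle $\mathcal V_i$ eliminates it with *kill probability* $p_{ij}\in(0,1]$, and we call $1-p_{ij}$ the *survival factor*. All data are rational and written in binary. As in Scenario 2 of Ref. [1], the global utility is

$$U_g(a)=\sum_j V_j\Big[1-\prod_{i:\,a_i=\mathcal T_j}(1-p_{ij})\Big]$$

A *$(2,4)$-instance* is one in which each vehicle has at most two non-null targets in range and each non-null target is in range of at most four vehicles.

The *pull* of a target $\mathcal T_j$ on a vehicle $\mathcal V_i$ that has it in range is

$$\pi_{ij}(a)=p_{ij}V_j\prod_{\ell\ne i:\,a_\ell=\mathcal T_j}(1-p_{\ell j})$$

The null target has pull zero. The wonderful life utility (WLU) of a vehicle is its marginal contribution to $U_g$, which equals the pull of its selected target. A unilateral move changes the mover's WLU and $U_g$ by the same amount.

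**DEFINITION 2.1 (APPROXIMATE AGREEMENT).** *An assignment is an $\varepsilon$-equilibrium if no vehicle has a target in range whose pull exceeds $1+\varepsilon$ times the vehicle's WLU.*

Throughout Secs. 3 and 4, *equilibrium* means $10^{-3}$-equilibrium. We use two consequences of the definition without further comment.

1. A vehicle with a positive pull is not at the null target.
2. If one of a vehicle's two pulls exceeds $1.001$ times the other, the vehicle is at the target with the larger pull.

Our reduction starts from the following published result.

**PROPOSITION 2.1 ([16]).** *Given a graph with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.*

## 3 Gadget Design

### 3.1 Signals and Detectors

A *signal* is a target in range of one vehicle with kill probability $1$, its *driver*, and of at most two vehicles with kill probability $1/2$, its *taps*. The signal is *off* if the driver is at it, and *on* otherwise. We identify off and on with $0$ and $1$.

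A signal of value $v$ pulls its driver with a pull in $[v/4,v]$. It pulls each tap with a pull in $[v/4,v/2]$ when on, and with pull zero when off.

A *detector of strength $\rho$* has three targets: a *hub* of value $\rho$, a *spare* of value $\rho/3$, and an *output signal* of value $\rho/16$. Its vehicles are as follows.

| Vehicle | Kill probability at the hub | Second target |
|---|---|---|
| input | $3/4$ | a target outside the detector |
| ballast | $63/64$ | the spare, with kill probability $1$ |
| driver | $1/2$ | the output signal, which it drives |
| switch (optional) | $1$ | a signal $E$ of value at least $8\rho$, which it taps |

The detector is *enabled* if it has no switch or if $E$ is on.

**PROPOSITION 3.1.** *The following hold at every equilibrium.*

1. *If the detector is disabled, its output is off, and the input vehicle is at its outside target whenever the pull there is positive.*
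2. *If it is enabled, its output is on if and only if the input vehicle is at the hub.*
3. *If it is enabled, the input vehicle is at its outside target when the pull there is at least $\rho$, and at the hub when that pull is at most $\rho/200$.*

*Proof.* The output pulls the driver with a pull in $[\rho/64,\rho/16]$. If $E$ is off, the switch is at the hub. The hub then has pull zero on the driver and on the input vehicle, which gives part 1. If $E$ is on, it pulls the switch with at least $2\rho$, so the switch is not at the hub.

Assume that the detector is enabled, and suppose first that the input vehicle is at the hub. The hub pulls the ballast with at most $\rho/4$, so the ballast is at the spare. The hub then pulls the driver with $\rho/8$, so the driver is at the hub and the output is on. The hub pulls the input vehicle with $3\rho/8$.

Suppose next that the input vehicle is not at the hub. The hub pulls the ballast with at least $63\rho/128$, so the ballast is at the hub. The hub then pulls the driver with $\rho/128$, so the output is off. The hub pulls the input vehicle with $3\rho/256$.

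This proves part 2. In both cases the hub's pull on the input vehicle lies in $[\rho/100,\rho/2]$, which proves part 3. □

If the input vehicle taps a signal $G$ of value at least $8\rho$, the output equals $E\wedge\neg G$, or $\neg G$ when there is no switch. These gates are universal, and double negation provides fan-out. Therefore any Boolean circuit can be evaluated at equilibrium, provided that strengths decrease by a factor of at least $128$ along each wire.

### 3.2 Junctions

Fix $H\ge2$. A *junction* is a target of value $H^\theta$ with input and output *ports* as in the table below. Each port has one vehicle, whose survival factor at the junction is $H^{-w}$, where $w$ is the weight of the port. One further vehicle, the *alarm*, has kill probability $1/2$ at the junction.

| Type | $\theta$ | Input weights | Output weights | An output is *justified* if |
|---|---|---|---|---|
| choice | 1 | none | 1, 1 | the other output is inactive |
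| OR | 1 | 1, or 1, 1 | 1 | some input is active |
| AND | 2 | 1, 1 | 2 | both inputs are active |
| split | 2 | 2 | 1, 1 | the input is active |

An input is *active* if its vehicle is at the junction. An output is *active* if its vehicle is *not* at the junction. The junction is *safe* if the port vehicles at it have total weight at least $\theta$. The following facts are read off from the table.

- **(J1)** The pull on each port vehicle lies in $[1/(4H),H^\theta]$.
- **(J2)** The pull on the vehicle of a justified output is at most $1$.
- **(J3)** If all outputs are inactive, the junction is safe and the pull on each input vehicle is at most $1$.
- **(J4)** At a safe junction, every active output is justified.
- **(J5)** The pull on the alarm is at most $1/2$ at a safe junction, and at least $H/2$ otherwise.

For the lower bound in (J1), note that the other ports have total weight at most $\theta+1$.

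### 3.3 Conveyors

An output cannot simply share its vehicle with the next input. An AND junction may attract its second input with a pull of order $1/H$, while the preceding junction holds that vehicle with a pull of order $1$. We need a link that overcomes this imbalance in either direction, on command.

A *conveyor* joins an output of a junction $X_0$, its *tail*, to an input of a junction $X_{m+1}$, its *head*. Both junctions have parameter $H$. The conveyor has a *forward* mode and a *backward* mode. It learns the mode by tapping $O(\log H)$ *mode signals* of value at least $10^5$, each of which is on in exactly one prescribed mode.

Put $\gamma=1.002$, so that $0.99\gamma^4<0.998$. Let $r$ be the least positive integer with $1000(0.99\gamma^4)^r\le1/(4H)$, and put $m=4r$. Define

$$\mu_1=1000,\qquad \mu_{t+1}=\gamma\kappa_t\mu_t,\qquad 
\kappa_t=\begin{cases}0.99&\text{if } t \text{ is even and } t\le 2r\\ 1&\text{otherwise}\end{cases}\tag{1}$$

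Then $\mu_t\le1002$ for $1\le t\le m$, and $\mu_m\le1/(4H)$. The conveyor consists of targets $X_1,\dots,X_m$ and the following three kinds of vehicles.

*Helpers.* For each odd $t<2r$, there is a detector of strength $\mu_t/2$ that is enabled exactly in forward mode. Its input vehicle, the *sensor*, has kill probability $1/2$ at $X_t$. Its output has a single tap, the *follower*, which has kill probability $1/100$ at $X_{t+1}$.

The second half of the chain carries the mirror image of this arrangement under $t\mapsto m+1-t$, with detectors enabled exactly in backward mode. Thus each $X_t$ has one helper. Let $\phi_t\in\{1/2,\,0.99\}$ be its survival factor.

*Trims.* Set $F_t=\mu_t$ for $t\le2r$ and $F_t=\mu_t/\phi_t$ for $t>2r$. The *setting* of $X_t$ is $F_t$ in forward mode and $F_{m+1-t}$ in backward mode. Let $h_t\le2004$ be the larger of the two settings, and let $\chi_th_t$ be the smaller.

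If $\chi_t<1$, add a *trim* vehicle with survival factor $\chi_t$ at $X_t$. It taps a mode signal that is on in the mode with the larger setting.

*Guards.* Let $W=\max\{H^2,\,10^8,\,8/\min_t\chi_t\}$, and give $X_t$ the value $v_t=W^{m+2-t}$ for $1\le t\le m$. For $0\le t\le m$, the guard $c_t$ has range $\{X_t,X_{t+1}\}$. The guards $c_0$ and $c_m$ are the vehicles of the two ports being joined.

Each $X_t$ with $1\le t\le m$ has one guard of even index and one of odd index. There, the even guard has survival factor $h_t/v_t$ and the odd guard has survival factor $h_t/(200v_t)$. Both kill probabilities exceed $0.9999$.

Every $X_t$ is in range of at most four vehicles. The conveyor has $O(\log H)$ targets, and its data have $O(\log^2H)$ bits each.

**PROPOSITION 3.2.** *Consider an equilibrium at which all mode signals of a conveyor indicate the same mode.*

1. *If its input port at the head is active, then its output port at the tail is active.*
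2. *In forward mode, if the tail port is justified, then both ports are active.*
3. *In backward mode, if all outputs of the head are inactive, then both ports are inactive.*

*Proof.* No vehicle has kill probability $1$ at any $X_t$, so all pulls of these targets are positive.

We first locate the guards. Suppose that neither guard is at $X_t$, where $1\le t\le m$. Then $X_t$ pulls $c_t$ with at least $v_t\chi_t/4\ge2v_t/W$. This is at least twice the value of $X_{t+1}$, also when $t=m$. Hence $c_t$ is at $X_t$, a contradiction.

Every chain target is therefore guarded. In particular, if $c_{t-1}$ is at $X_{t-1}$, then $c_t$ is at $X_t$. So there is a $\tau\in\{0,\dots,m+1\}$ such that

$$c_t \text{ is at } X_{t+1}\ \text{ for } t<\tau,\qquad c_t\text{ is at } X_t\ \text{ for } t\ge\tau$$

The head port is active exactly when $\tau=m+1$, and the tail port is active exactly when $\tau\ge1$. This proves part 1.

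Next, a guarded $X_t$ pulls its trim with at most $2004$, while a mode signal that is on pulls it with at least $25{,}000$. So the trim is at $X_t$ exactly in the mode with the smaller setting.

Define the *level* $\lambda_t$ to be the current setting of $X_t$, multiplied by $\phi_t$ if the helper is at $X_t$. Consider a guard with kill probability $p$ at $X_t$, and suppose that the other guard of $X_t$ is there. The pull of $X_t$ on the first guard is

$$p\lambda_t\ \text{ if the other guard is even},\qquad p\lambda_t/200\ \text{ if the other guard is odd}\tag{2}$$

Now assume forward mode. The detectors of the second half are disabled, so their sensors and followers are at their chain targets. Hence $\lambda_t=\mu_t$ for $t>2r$.

In the first half, fix an odd $t<2r$, and let $\rho=\mu_t/2$ be the strength of its detector.

- If $\tau>t$, only the even guard $c_{t-1}$ is at $X_t$, so $X_t$ pulls the sensor with $\mu_t/2=\rho$. By Proposition 3.1, the sensor is at $X_t$ and the output is off. The follower is then at $X_{t+1}$.
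- If $\tau\le t$, the odd guard $c_t$ is at $X_t$, so $X_t$ pulls the sensor with at most $\mu_t/400=\rho/200$. The sensor is at the hub and the output is on. The output pulls its only tap with $\mu_t/64$, while $X_{t+1}$ pulls it with at most $\gamma\mu_t/100$. So the follower is not at $X_{t+1}$.

Thus the two helpers of the pair $(X_t,X_{t+1})$ are at their chain targets exactly when $\tau>t$. It follows that

$$\lambda_\tau=\kappa_\tau\mu_\tau\ \ (1\le\tau\le m),\qquad \lambda_{\tau+1}=\mu_{\tau+1}\ \ (0\le\tau<m)\tag{3}$$

If $\tau\le m$, the guard $c_\tau$ is at $X_\tau$. We show that it would move.

- Let $1\le\tau<m$. The other guards at $X_\tau$ and $X_{\tau+1}$ are $c_{\tau-1}$ and $c_{\tau+1}$, which have the same parity. By (1)–(3), the pull of $X_{\tau+1}$ on $c_\tau$ is at least $0.9999\gamma>1.001$ times that of $X_\tau$.
- Let $\tau=m$. Then $X_m$ pulls $c_m$ with at most $\mu_m/200\le1/(800H)$. The head pulls it with at least $1/(4H)$, by (J1).
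- Let $\tau=0$, with the tail port justified. Then $X_1$ pulls $c_0$ with at least $0.9999\cdot1000/200>4$. The tail pulls it with at most $1$, by (J2).

Hence $\tau=m+1$, which proves part 2.

Part 3 is the mirror image, with (J3) in place of (J2). The reflection $c_t\mapsto c_{m-t}$ preserves parity. The values $v_t$ are not symmetric, but once the guards were located they entered only through (2) and the bound $0.9999$. □

The mechanism is visible in (3). The spare guard always moves to a slightly higher level. After it enters an even target in the first half, the sensor behind it releases a follower, which lowers that target's level by 1%. Repeating this step yields an arbitrarily large net descent.

## 4 Hardness of Agreement

### 4.1 Networks That Certify a Counter

Fix a weighted graph on $n$ vertices, and let $f(x)$ be the weight of the cut $x\in\{0,1\}^n$. Choose $N\ge1$ with $2^N$ larger than the total edge weight. Let $\sigma(x)$ be a best improving single-vertex move from $x$, or $x$ itself if there is none.

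The instance will contain signals $y_0,\dots,y_{N-1}$, which we read as a binary counter. Put

$$\Theta_j(y)=2^j+\sum_{k>j}2^ky_k$$

For each $j$, take a polynomial-size circuit of two-input AND and OR gates that decides whether $f(x)\ge\Theta_j(y)$. Its inputs are literals of $x$ and literals of the $y_k$ with $k>j$. Such a circuit is obtained from an ordinary one by De Morgan's laws.

*Network $j$* is built from junctions with a common parameter $H_j$, as follows.

- For each $k\le n$, there is a choice junction whose outputs stand for the literals $x_k$ and $\neg x_k$.
- Each such literal $\ell$ has a *lead*. A conveyor runs from its choice output to a first split, and another conveyor runs from one output of that split to a second split.
- If $\ell=x_k$, the remaining output of the first split is the *register port* of $x_k$. One output of the second split is the *check port* of $\ell$, and the other supplies $\ell$ to the circuit.
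- Each required literal of $y$ is supplied by a one-input OR junction. Its input vehicle, a *parameter vehicle*, taps a signal that is off exactly when the literal is true.
- The gates of the circuit are AND and OR junctions, and fan-out is realized by splits. The wires are conveyors, called *circuit conveyors*. The output of the last gate is the *final port*.

The vehicle of an unused output has no other target, so that output is always inactive. Each alarm is the input vehicle of its own detector, which has no switch. The vehicle of each register, check, or final port is also the input vehicle of its own detector. We call these three kinds of ports *readers*.

### 4.2 Control Signals

The networks are coupled by the following signals. The Boolean operations are performed by the gates of Sec. 3.1.

1. $S_j$ is the conjunction of the outputs of the alarm detectors of network $j$.
2. $y_j$ is the output of the detector at the final port of network $j$. This detector is enabled by $S_j$.
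3. $x^j_k$ is the output of the detector at the register port of $x_k$ in network $j$. This detector is enabled by $y_j$.
4. $z=x^{j}$ for the least $j$ with $y_j=1$, and $z=0$ if there is no such $j$. Also, $\xi=\sigma(z)$.
5. $D_{j\ell}$ is on exactly when $S_j$ is on and the literal $\ell$ is true at $\xi$.
6. $C_{j\ell}$ is the output of the detector at the check port of $\ell$ in network $j$. This detector is enabled by $D_{j\ell}$.
7. $G_j=\bigwedge_k(C_{j,x_k}\vee C_{j,\neg x_k})$.

In network $j$, the two conveyors on the lead of $\ell$ run forward exactly when $D_{j\ell}=1$. The circuit conveyors run forward exactly when $G_j=1$.

It remains to choose the strengths. Leave aside, for the moment, the conveyors and the gates that distribute their mode signals. Form a directed graph whose nodes are the remaining detectors and the symbols $H_j$, with the following arcs:

- from a detector to each detector whose input vehicle or switch taps its output;
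- from a detector to $H_j$, if a parameter vehicle of network $j$ taps its output;
- from $H_j$ to each alarm detector of network $j$.

This graph is acyclic. Indeed, for $j=N-1,\dots,0$ in turn, list the parameter signals of network $j$, then $H_j$, its alarm detectors, $S_j$, and $y_j$. Then list items 3 through 7.

The graph has polynomial size and does not depend on the numerical values of the $H_j$. Number its nodes by distinct integers in $\{1,\dots,K\}$ so that numbers decrease along arcs. Here $K$ is the number of nodes or a sufficiently large absolute constant, whichever is greater. Give node $k$ the strength or value $128^{K+k}$.

There are at most $2K$ conveyors, and each needs $O(K)$ mode signals. Binary trees of negation gates of depth $O(\log K)$, rooted at the signals $D_{j\ell}$ and $G_j$, provide all of them in the required polarities. We let strengths fall by a factor of $128$ per layer. Since the roots have strength at least $128^K$, all mode signals have value at least $10^5$.

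The result is a $(2,4)$-instance that can be written down in polynomial time. At each of its equilibria, all gates compute correctly, so Proposition 3.2 applies to every conveyor. The choice of strengths also gives the following facts.

- **(R1)** $S_j=1$ exactly when all junctions of network $j$ are safe. This follows from (J5) and Proposition 3.1.
- **(R2)** The port of a parameter vehicle is active exactly when its literal is true at $y$. Indeed, its signal pulls it with at least $2H_j$ or with zero, and its junction pulls it with a pull in $(0,H_j]$.
- **(R3)** A reader whose detector is disabled is inactive. If the detector is enabled, its output is on exactly when the reader is active, and a justified reader is active. This follows from (J1), (J2), and Proposition 3.1.

### 4.3 Main Result

**THEOREM 4.1.** *For every fixed rational $\varepsilon\in[0,10^{-3}]$, finding an $\varepsilon$-equilibrium of a $(2,4)$-instance is PLS-complete.*

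*Proof.* A move that violates Definition 2.1 can be found in polynomial time, and it increases $U_g$. So the problem is in PLS.

For hardness, it suffices to treat $\varepsilon=10^{-3}$. Fix any equilibrium of the instance above. We show, through three claims, that the cut $z$ is locally optimal.

The first claim says that an alarm cannot persist, because it resets its own network.

**CLAIM 4.1.** *$S_j=1$ for every $j$.*

*Proof.* Suppose that $S_j=0$. Then $y_j$, all $D_{j\ell}$, all $C_{j\ell}$, and $G_j$ are zero. Hence all readers of network $j$ are inactive, by (R3), and all its conveyors run backward.

Apply Proposition 3.2(3) in reverse topological order. It shows that every output in the network is inactive. By (J3), all junctions are safe, which contradicts (R1). □

The second claim says that a counter bit that is set is backed by a good enough cut.

**CLAIM 4.2.** *If $y_j=1$, then $f(x^j)\ge\Theta_j(y)$.*

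*Proof.* All junctions are safe, so every active output is justified, by (J4). By Proposition 3.2(1), an active input at the head of a conveyor comes from an active output at its tail.

Suppose that the output supplying a literal $\ell$ of $x$ to the circuit is active. Tracing back along its lead, the inputs of both splits and the choice output of $\ell$ are active. There are two cases.

- If $\ell=x_k$, the register port is justified and its detector is enabled. So $x^j_k=1$, by (R3).
- If $\ell=\neg x_k$, the choice output of $x_k$ is inactive, and hence so is the input of the first split on the lead of $x_k$. The register port is not justified, so it is inactive and $x^j_k=0$.

In both cases, $\ell$ is true at $x^j$. By (R2), an active output supplying a literal of $y$ is true as well. Induction along the circuit shows that every active output has the value true at $(x^j,y)$. The final port is active because $y_j=1$. □

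The third claim says that a network whose bit is not set has tested $\xi$ and rejected it.

**CLAIM 4.3.** *If $y_j=0$, then $f(\xi)<\Theta_j(y)$.*

*Proof.* By Claim 4.1 and (R3), the final port and all register ports of network $j$ are inactive.

We first show that $G_j=1$. Otherwise, all circuit conveyors run backward. By Proposition 3.2(3) in reverse topological order, all outputs in the circuit are inactive, and so are the outputs that supply literals to it.

Let $\ell$ be a literal that is false at $\xi$. Its check port is inactive, because $D_{j\ell}=0$, and the conveyors of its lead run backward. Two more applications of Proposition 3.2(3) show that its choice output is inactive.

The choice output of the complementary literal $\bar\ell$ is therefore justified, and $D_{j\bar\ell}=1$. Two applications of Proposition 3.2(2) show that the input of the second split of $\bar\ell$ is active. So its check port is justified, and $C_{j\bar\ell}=1$. This holds in every coordinate, which gives $G_j=1$, a contradiction.

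Thus $G_j=1$. A literal that is false at $\xi$ has $C_{j\ell}=0$, because its detector is disabled. Hence every literal that is true at $\xi$ has an active check port. By (J4), the input of its second split is active, so the output supplying it to the circuit is justified. By (R2), the outputs supplying true literals of $y$ are justified too.

All circuit conveyors run forward. By Proposition 3.2(2) and induction along the circuit, every output in the circuit whose value at $(\xi,y)$ is true is justified. If $f(\xi)\ge\Theta_j(y)$, the final port would be justified, and hence active by (R3). But it is inactive. □

*Final Step: Extracting a Locally Optimal Cut.* Put $Y=\sum_j2^jy_j$. If $Y>0$, the least $j$ with $y_j=1$ satisfies $\Theta_j(y)=Y$, so Claim 4.2 gives $f(z)\ge Y$. The same inequality is trivial if $Y=0$.

Suppose that $z$ is not locally optimal. Then

$$2^N>f(\xi)\ge f(z)+1\ge Y+1$$

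so some bit of $y$ is zero. The least $j$ with $y_j=0$ satisfies $\Theta_j(y)=Y+1\le f(\xi)$, which contradicts Claim 4.3.

Hence $z$ is locally optimal. It is read directly from the assignment, so Proposition 2.1 completes the proof. □

## 5 Consequences for Utility Design and Negotiation

### 5.1 Aligned Utilities

Vehicle utilities are *aligned* [1] if a unilateral move raises the mover's utility exactly when it raises $U_g$. All aligned designs therefore have the same pure Nash equilibria as WLU.

**COROLLARY 5.1.** *For every aligned utility design, finding a pure Nash equilibrium of a $(2,4)$-instance is PLS-complete.*

This covers the identical interest, range-restricted, and wonderful life utilities of Ref. [1]. Hardness also carries over to any local search neighborhood that contains all single reassignments.

### 5.2 Negotiation Mechanisms

The convergence theorem for generalized regret monitoring in Ref. [1] assumes that no vehicle is ever indifferent between two choices. Our construction contains ties and certain kills, but neither is essential.

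**PROPOSITION 5.1.** *Theorem 4.1 remains true for instances in which all kill probabilities lie in $(0,1)$ and no vehicle is ever indifferent between two choices.*

*Proof.* Each pull depends on the presence of at most three other vehicles. So the differences $\pi_{ij}(a)-(1+\varepsilon)\pi_{ik}(a)$, including those involving the null target, take polynomially many values. Let $g$ be the least positive one.

Multiply every kill probability by $1-\eta$, and multiply each $V_j$ by $1+k_j\eta$ with $k_j\in\{0,\dots,256\}$. We can compute an $\eta>0$ of polynomial length for which every pull changes by less than $g/3$, whatever the $k_j$. Every $\varepsilon$-equilibrium of the new instance is then one of the old instance.

All pulls of non-null targets are now positive, so no vehicle is indifferent between such a target and the null target. Choose the $k_j$ one at a time, avoiding ties with targets already treated. Each of the at most four vehicles in range of $\mathcal T_j$ excludes at most $8\cdot8$ values of $k_j$, so a choice remains. □

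An $\varepsilon$-equilibrium can be recognized in polynomial time, so failed runs of a mechanism can be detected and repeated. This gives the following corollary.

**COROLLARY 5.2.** *Suppose that a negotiation mechanism, run for polynomially many steps, can be simulated in randomized polynomial time. Suppose also that, on every instance as in Proposition 5.1, such a run visits a $10^{-3}$-equilibrium with at least inverse polynomial probability. Then every problem in PLS has a randomized polynomial-time algorithm.*

The corollary applies to regret matching with fading memory and inertia. It also applies to spatial adaptive play and selective spatial adaptive play, under any efficiently computable temperature schedule. It does not assume that the mechanism is distributed.

### 5.3 Comparisons

The sparsity in Theorem 4.1 is close to the least possible. With one target per vehicle, the problem is trivial. With at most two vehicles per target, even an optimal assignment can be found by a standard matching argument.

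To see this, let a target have vehicles $1$ and $2$ in range, and put $d=Vp_1p_2$. Create a shared slot, worth $Vp_i$ to vehicle $i$, and a private slot for each vehicle, worth $Vp_i-d$. A target with one vehicle gets a single slot of worth $Vp_1$. The best way to fill the slots of a target yields exactly its utility, so a maximum-weight matching gives an optimal assignment.

The difficulty also disappears if alignment is dropped. Order the vehicles, and pay each one its pull computed from its predecessors only, as in the priority rules of Ref. [17]. This utility is localized, and one pass of best responses reaches an equilibrium. That pass is the locally greedy algorithm, which attains at least half of the optimal global utility [18]. What is hard, therefore, is agreement under aligned utilities, and not attaining a constant fraction of the optimum.

## 6 Conclusions

We showed that alignment and localization, which guarantee that an agreeable assignment exists, do not make one easy to find. In the weapon-target assignment model, the problem is PLS-complete with two targets per vehicle and four vehicles per target. Under the wonderful life utility, it remains so with a relative tolerance of 0.1%.

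Our instances use values and survival factors of exponentially different sizes, so they do not conflict with the fast convergence observed on random instances in Ref. [1]. We have not settled the case of three vehicles per target. We also have not determined whether some larger constant tolerance admits a polynomial-time algorithm.

## Nomenclature

- $\pi_{ij}(a)$ = pull of target $\mathcal T_j$ on vehicle $\mathcal V_i$
- $\rho$ = strength of a detector
- $H,\ H_j$ = junction parameter
- $\tau$ = position of the spare guard in a conveyor
- $\lambda_t,\ \mu_t$ = actual and nominal forward levels of $X_t$
- $f,\ \sigma$ = cut weight and improvement map
- $\Theta_j(y)$ = threshold tested by network $j$
- $z,\ \xi$ = current cut and its proposed successor
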